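\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tx}{\widetilde x}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PL}{\mathrm{PL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf Credible Intervals in Gaussian Multilevel Cox Models:
Exact Asymptotic Coverage without Posterior Normality}
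\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian samplers can fit Cox models with any Gaussian random effects structure,
but frequentist guarantees for these models have relied on independent clusters.
We study the posterior with a nonparametric baseline hazard, assuming a correctly
specified model, bounded covariates and frailty variances, and mildly regular
censoring on a finite horizon. When the random effects covariance is known, we
prove that credible intervals for regression coefficients and for the cumulative
hazard have exact asymptotic coverage in every design for which the intercept and
coefficients can be estimated consistently in a working linear mixed model. No
independence, sparsity or bound on cluster sizes is needed. The result extends to
unknown variance components whose posterior contracts at the usual rate. We prove
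this contraction when the covariance, sparse or dense, has bounded spectral norm
and an identifiability condition holds. The posterior need not be asymptotically
normal under these assumptions, so the result cannot come from a Bernstein--von
Mises theorem. We derive it from two applications of the Brascamp--Lieb inequality.
\end{abstract}

\section{Introduction}

Proportional hazards regression (Cox, 1972) is routinely combined with Gaussian
random effects to describe study sites, families, spatial fields and smooth
covariate effects. Ren, Morris and Barnett (2024) treat such models together. Their
Cox-Polya-Gamma (Cox-PG) algorithm accepts an arbitrary random effects design
matrix, and they offer its posterior as an alternative to inference built on
influence functions. Their theory concerns the Markov chain, while the coverage of
credible intervals is examined by simulation. Further samplers are given by Tamano
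and Tomo (2025) and Ohigashi, Orihara and Sugasawa (2026). These algorithms raise a
statistical question: if the design matrix may be anything, when do the credible
intervals have their stated coverage?

Existing answers pass through asymptotic normality. Bernstein--von Mises theorems
are available for the Cox model without random effects (Kim, 2006; Castillo, 2012;
Ning and Castillo, 2024). Likelihood theory for frailty models treats many
independent clusters (Murphy, 1995; Parner, 1998; Kosorok, Lee and Fine, 2004; Zeng
and Lin, 2007; Gamst, Donohue and Xu, 2009). For the integrated partial likelihood,
Oodally, Duchateau and Kuhn (2019) prove convergence of an algorithm and study
consistency numerically. Crossed effects have needed separate arguments even in
parametric models (Jiang, 2013, 2025; Lyu, Sisson and Welsh, 2024). We know of no
published coverage theorem for a semiparametric survival model with a general
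Gaussian design.

We show that the posterior can be non-normal in the limit, and that its coverage is
correct nevertheless. Assume that the model is correctly specified, that covariates
and frailty variances are bounded, and that censoring satisfies a mild condition.
For known covariance, Theorem~\ref{thm1} then needs only that the generalized least
squares information for the intercept and coefficients diverges. Clusters may be
nested or crossed and of any size, the covariance may be dense, and different
coefficients may be estimated at different rates. The theorem also covers unknown
variance components if their posterior contracts at the usual rate.
Theorem~\ref{thm2} verifies this for identifiable designs of bounded spectral norm.

The starting point is classical. In a location model, flat-prior credible intervals
are exact confidence intervals whatever the error law (Pitman, 1939). Le Cam
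observed that limits of local experiments are shift invariant at almost every
parameter value (see Le Cam and Yang, 2000). We need invariance at every parameter
value, in a model where censoring and variance components break the symmetry. Our
first step shows that a slightly longer follow-up, together with a small share of
the random effects, reveals only a small fraction of the conditional variance of
\emph{any} function of those effects. This yields the invariance. Our second step
compares the nonparametric posterior with one based on a finite partition of time.
Both steps use the inequality of Brascamp and Lieb (1976), and neither depends on
the number of random effects.

Section~\ref{method} specifies the posterior and Section~\ref{theory} states the
theorems. Section~\ref{examples} gives two examples that mark their limits. Proofs
are in the appendix.

\section{Method: the multilevel Cox posterior}\label{method}

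Given the random effects $u$, the lifetimes of subjects $i=1,\dots,N$ are
independent with cumulative hazards $\Lambda(t)e^{\eta_i}$, where
\[
\eta_i=x_i^\top\beta+z_i^\top u,\qquad \beta\in\R^P,\qquad
u=(u_0,\dots,u_R)\sim \mathrm N\{0,A(\tau)^{-1}\},
\]
and $A(\tau)=I_{M_0}\oplus\tau_1I_{M_1}\oplus\dots\oplus\tau_RI_{M_R}$. The design
matrices are $X$ and $Z=[Z_0,\dots,Z_R]$. The block $Z_0$ carries the part of the
covariance that is known, and $R=0$ is allowed. The integers $P$ and $R$ are fixed.
The designs and the $M_r$ may change freely with $N$. We may assume $M_r\le N$,
because only the matrices $Z_rZ_r^\top$ affect inference on $(\beta,\tau,\Lambda)$.

Subject $i$ is censored at a constant time $c_i$. Independent random censoring is
handled by conditioning. The data $Y$ consist of the observed times $t_i$ and death
indicators $y_i$. Write
\[
S(t)=\sum_{i:t_i\ge t}e^{\eta_i},\qquad n(t)=\sum_{i:t_i\le t}y_i,\qquad
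\PL(\eta)=\prod_{i:y_i=1}\frac{e^{\eta_i}}{S(t_i)}.
\]

As in Ren et al.\ (2024), $\beta$ has a fixed nondegenerate Gaussian prior, and the
$\tau_r$ have independent gamma priors truncated to $[\tau_0,\infty)$ with
$\tau_0>0$. We write $\pi_0$ for these priors. Their baseline is a spline with a
fixed number of pieces, which cannot be consistent for a general $\Lambda$. We
instead give $\Lambda$ a jump $\lambda_i$ at each death, with prior
$\prod d\lambda_i/\lambda_i$. This is the diffuse limit of the gamma process prior
(Kalbfleisch, 1978; Sinha, Ibrahim and Chen, 2003). With $\phi_\tau$ the density of
$u$, the posterior is
\begin{equation}\label{post}
\Pi(d\beta,d\tau,du\mid Y)\propto\pi_0(\beta,\tau)\phi_\tau(u)\PL(\eta)\,
d\beta\,d\tau\,du,\qquad
\Lambda(t)=\sum_{i:\,y_i=1,\ t_i\le t}\frac{\epsilon_i}{S(t_i)},
\end{equation}
where the $\epsilon_i$ are independent standard exponential variables. Its
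$(\beta,\tau,u)$-marginal is the hierarchical partial likelihood posterior of
Sargent (1998).

The true values $\beta^*$, $\tau^*$ and $\Lambda^*$ are fixed, with
$\tau_r^*>\tau_0$ and $\Lambda^*$ continuous. Since \eqref{post} uses only the order
of the times, we measure time so that $\Lambda^*(t)=t$. Probabilities under the
truth average over both the random effects and the lifetimes. Put
\begin{equation}\label{gamma}
\Sigma=ZA(\tau^*)^{-1}Z^\top,\quad D=\diag(1/c_i),\quad \tX=[\mathbf 1,X],\quad
\Gamma=\tX^\top(D+\Sigma)^{-1}\tX,
\end{equation}
and let $\tx_i$ be the rows of $\tX$. Thus $\Gamma^{-1}$ is the covariance of
generalized least squares in a linear mixed model with the same design and residual
variances $1/c_i$.

\section{Theoretical results: frequentist coverage}\label{theory}

In the following conditions, $K$ and $T$ are finite positive constants.
\begin{enumerate}[label=(C\arabic*)]
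\item For all $i$, $|x_i|\le K$ and $\Sigma_{ii}\le K$.
\item For all $i$, $0<c_i\le T$. The set $\cK=\{i:c_i=T\}$ has at least $N/K$
members, and $\sum_ic_i^{-7/8}\le KN$.
\item $\lambda_{\min}(\Gamma)\to\infty$.
\item Either $R=0$, or $\min_{r\ge1}M_r/(\log N)^2\to\infty$ and, for every
$B_N\to\infty$,
\[
\Pi\Big(\max_{r\ge1}M_r^{1/2}|\tau_r-\tau_r^*|>B_N\Bigm| Y\Big)\to0
\quad\text{in probability}.
\]
\end{enumerate}

\begin{theorem}\label{thm1}
Assume (C1)--(C4). Let $\psi$ be a fixed functional of one of the forms
\[
a^\top\beta+b^\top\tau\ \text{ with }(a,b)\neq0,\qquad\quad
\log\Lambda(t)+a^\top\beta\ \text{ with }0<t\le T,
\]
and let $\psi^*$ be its true value.
\begin{enumerate}[label=(\alph*)]
\item The variable $\Pi(\psi\le\psi^*\mid Y)$ converges in law to
$\mathrm U(0,1)$. Hence one-sided and equal-tailed credible intervals for $\psi$
have coverage tending to their nominal level.
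\item Let $\psi$ be of the first form. For any estimators $\widehat\psi_N$, any
radii $r_N>0$ and any $\delta>0$,
\[
\limsup_{N\to\infty}\Big\{\inf\Pb_{\beta,\tau,\Lambda}
\big(|\widehat\psi_N-\psi|\le r_N\big)
-\E\sup_{d\in\R}\Pi\big(|\psi-d|\le r_N\mid Y\big)\Big\}\le0,
\]
where the infimum is over
$|\beta-\beta^*|+|\tau-\tau^*|+\|\log(d\Lambda/d\Lambda^*)\|_\infty\le\delta$.
\end{enumerate}
\end{theorem}

Part (b) is an optimality statement. No interval of a given length can guarantee
more coverage near the truth than the posterior assigns, on average, to its best
interval of that length. The next condition involves only the design.

\begin{enumerate}[label=(C\arabic*),start=5]
\item $\|\Sigma\|_{\mathrm{op}}\le K$, and for all $a\in\R^{P+1}$ and $b\in\R^R$,
\[
\sum_{i\in\cK}(\tx_i^\top a)^2\ge\frac NK|a|^2,\qquad
\sum_{i,j\in\cK,\ i\ne j}\Big\{\sum_{r=1}^Rb_r(Z_rZ_r^\top)_{ij}\Big\}^2
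\ge\frac NK|b|^2 .
\]
\end{enumerate}

\begin{theorem}\label{thm2}
Under (C1), (C2) and (C5), the posterior of $(\beta,\tau)$ contracts at rate
$N^{-1/2}$. Conditions (C3) and (C4) hold, and so do the conclusions of
Theorem~\ref{thm1}.
\end{theorem}

The moment bound in (C2) holds almost surely for large $N$ if the $c_i$ are sampled
from a law with bounded density near zero. Condition (C3) says that the working
linear model has a linear unbiased estimator of the intercept and coefficients with
variance tending to zero. Deleting subjects can only decrease $\Gamma$. So (C3)
holds if some subset of subjects has follow-up bounded below, frailty covariance of
bounded norm, and $\lambda_{\min}(\sum\tx_i\tx_i^\top)\to\infty$. With a shared
frailty, for example, it suffices to check the last property on one subject per
cluster with such follow-up, whatever the cluster sizes.

The covariance requirements in (C5) hold for crossed factors with bounded level
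sizes if, for each factor, order $N$ pairs in $\cK$ share a level of that factor
and of no other. They also hold for a single dense kinship or spatial matrix with
bounded eigenvalues whose squared off-diagonal entries over $\cK$ sum to order $N$.

\section{Illustrative examples: normality and the intercept}\label{examples}

Take $P=1$, $R=0$, $\beta^*=0$, $c_i=1$, and one random effect
$u\sim\mathrm N(0,1)$.

\begin{proposition}\label{prop}
\begin{enumerate}[label=(\alph*)]
\item Let $x_1=0$ and $z_1=1$, and let $x_i=(-1)^i$ and $z_i=x_i/\sqrt N$ for
$i\ge2$. Then (C1)--(C5) hold, but the posterior of $\sqrt N\beta$ converges in law
to a random distribution that is almost surely not normal.
\item Let $x_i=(-1)^i$ and $z_i=1+x_i/\sqrt N$ for all $i$. Then (C1), (C2) and (C4)
hold and the posterior of $\beta$ contracts at rate $N^{-1/2}$, but
$\Pi(\beta\le0\mid Y)$ is not asymptotically uniform.
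\end{enumerate}
\end{proposition}

In (a), one lifetime carries a fixed share of the information about $\beta$. The
Bernstein--von Mises property fails, while Theorem~\ref{thm1} gives exact
asymptotic coverage. Part (b) shows that the intercept cannot be left out of (C3),
even though it cancels from the partial likelihood.

\section{Discussion}

Under the stated conditions, the coverage of multilevel Cox credible intervals is a
consequence of an approximate shift symmetry. Log-concavity in the random effects
supplies this symmetry without any description of the dependence among subjects.

The results have limits. They require the Gaussian random effects law to be
correct, so a smoothing spline is covered only when its coefficients are treated as
random. For unknown variance components in designs of unbounded spectral norm,
including growing clusters, (C4) is assumed and not proved. We obtain no rate for
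the coverage error and no simultaneous bands. The theorems concern the posterior
\eqref{post} and make no claim about a baseline spline with a fixed number of
pieces.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P.K. and Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10.
\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Castillo, I. (2012). A semiparametric Bernstein--von Mises theorem for Gaussian process priors. \emph{Probab. Theory Related Fields} 152.
\item Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. \emph{COLT}.
\item Cox, D.R. (1972). Regression models and life-tables. \emph{J. R. Stat. Soc. B} 34.
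\item Gamst, A., Donohue, M. and Xu, R. (2009). Asymptotic properties and empirical evaluation of the NPMLE in the proportional hazards mixed-effects model. \emph{Statist. Sinica} 19.
\item Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35.
\item Guillin, A., L\'eonard, C., Wu, L. and Yao, N. (2009). Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields} 144.
\item Jiang, J. (2013). The subset argument and consistency of MLE in GLMM. \emph{Ann. Statist.} 41.
\item Jiang, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. \emph{Ann. Statist.} 53.
\item Kalbfleisch, J.D. (1978). Non-parametric Bayesian analysis of survival time data. \emph{J. R. Stat. Soc. B} 40.
\item Kim, Y. (2006). The Bernstein--von Mises theorem for the proportional hazard model. \emph{Ann. Statist.} 34.
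\item Kosorok, M.R., Lee, B.L. and Fine, J.P. (2004). Robust inference for univariate proportional hazards frailty regression models. \emph{Ann. Statist.} 32.
\item Le Cam, L. and Yang, G.L. (2000). \emph{Asymptotics in Statistics}, 2nd ed. Springer.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. AMS.
\item Liu, J.S., Wong, W.H. and Kong, A. (1994). Covariance structure of the Gibbs sampler. \emph{Biometrika} 81.
\item Lyu, Z., Sisson, S.A. and Welsh, A.H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. arXiv:2401.06446.
\item Monahan, J.F. and Boos, D.D. (1992). Proper likelihoods for Bayesian analysis. \emph{Biometrika} 79.
\item Murphy, S.A. (1995). Asymptotic theory for the frailty model. \emph{Ann. Statist.} 23.
\item Ning, B. and Castillo, I. (2024). Bayesian multiscale analysis of the Cox model. \emph{Bernoulli} 30.\item Ohigashi, T., Orihara, S. and Sugasawa, S. (2026). Efficient Bayesian inference in the Cox model via rank-ordered likelihood. arXiv:2604.06034.
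\item Oodally, A., Duchateau, L. and Kuhn, E. (2019). Convergent stochastic algorithm for parameter estimation in frailty models using integrated partial likelihood. arXiv:1909.07056.
\item Papaspiliopoulos, O., Roberts, G.O. and Sk\"old, M. (2007). A general framework for the parametrization of hierarchical models. \emph{Statist. Sci.} 22.
\item Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. \emph{Ann. Statist.} 26.
\item Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30.
\item Ren, B., Morris, J.S. and Barnett, I. (2024). The Cox-Polya-Gamma algorithm for flexible Bayesian inference of multilevel survival models. arXiv:2402.15060.
\item Sargent, D.J. (1998). A general framework for random effects survival analysis in the Cox proportional hazards setting. \emph{Biometrics} 54.
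\item Sinha, D., Ibrahim, J.G. and Chen, M.-H. (2003). A Bayesian justification of Cox's partial likelihood. \emph{Biometrika} 90.
\item Tamano, S. and Tomo, Y. (2025). Efficient Gibbs sampling in Cox regression models using composite partial likelihood and P\'olya-Gamma augmentation. arXiv:2506.04675.
\item Zeng, D. and Lin, D.Y. (2007). Maximum likelihood estimation in semiparametric regression models with censored data. \emph{J. R. Stat. Soc. B} 69.
\end{list}}

\section*{Appendix: Proofs}

We first collect the definitions and lemmas used in the proofs. Positive constants
$c,C$ do not depend on $N$, and all bounds are for sufficiently large $N$. We use
three standard facts (Brascamp and Lieb, 1976; Ledoux, 2001).
\begin{enumerate}[label=(F\arabic*)]
\item Under a probability density proportional to $e^{-U}$ on $\R^d$, with
$U\in C^2$ and $\nabla^2U\succ0$, every square integrable $f\in C^1$ satisfies
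$\Var f\le\E\{\nabla f^\top(\nabla^2U)^{-1}\nabla f\}$.
\item Marginals of log-concave functions are log-concave. Under a density equal to
the standard Gaussian density times a log-concave function, every $1$-Lipschitz $f$
satisfies $\Pb(|f-\operatorname{med}f|>x)\le2e^{-x^2/2}$.
\item A convex $1$-Lipschitz function $f$ of independent $[0,1]$-valued variables
satisfies $\Pb(|f-\E f|>x)\le Ce^{-cx^2}$ with universal constants.
\end{enumerate}
Until the proof of Theorem~\ref{thm1} is complete, we assume (C1)--(C4).

\begin{definition}[Local partition model]
Fix $J\ge2$ and let $I_j=((j-1)T/J,jT/J]$. For
$h=(h_1,h_2,h_3)\in\R^{P+1}\times\R^{J-1}\times\R^R$, regard $h_2$ as a step function
on these cells that vanishes on $I_1$, and set
\[
(g_1,\beta-\beta^*)=\Gamma^{-1/2}h_1,\qquad g(t)=g_1+N^{-1/2}h_2(t),\qquad
\tau_r=\tau_r^*(1+M_r^{-1/2}h_{3r}).
\]
The value of $g$ on $I_j$ is $g_j$, and $\Lambda_g(t)=\int_0^te^{g(s)}ds$. Let $P_h$
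be the law of $(u,Y)$ under $(\beta,\tau,\Lambda_g)$, and $p_h$ the density of $Y$.
\end{definition}

The truth is $P_0$. For bounded $h$, the parameters converge uniformly to the truth.
This model is used only in the proofs.

\begin{definition}[Complete-data statistics]
Let $W=(D+\Sigma)^{-1}\tX\Gamma^{-1/2}$, with rows $W_i$, and let
$\omega_i=N^{-1}+|W_i|^2/c_i$. As functions of $(h,u,Y)$, define
\[
\mu_i(t)=\Lambda_g(t\wedge t_i)e^{\eta_i},\qquad
\cM_i(t)=y_i\I(t_i\le t)-\mu_i(t),\qquad \cM=\textstyle\sum_i\cM_i,
\]
\[
\m_J=\sup_{0<t\le T}\frac{|\cM(t)-\cM(\underline t)|}{N^{1/2}\,t^{1/8}},\qquad
\Upsilon=\sum_i\omega_ie^{7|z_i^\top u|},\qquad
G_r=\frac{\tau_r|u_r|^2-M_r}{M_r^{1/2}}\quad(r\ge1).
\]
Here $\underline t$ is the left endpoint of the cell containing $t$.
\end{definition}

Since $W^\top(D+\Sigma)W=I$, we have $1\le\sum_i\omega_i\le P+2$ and $\Upsilon\ge1$.

\begin{lemma}\label{moments}
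Uniformly over bounded sets of $h$, for every $q\ge1$ and every number $J'$ of cells,
\[
\E_h\Upsilon^q+\E_h|G|^q\le C_q,\qquad \E_h\m_{J'}^4\le C(1/J'+1/N).
\]
The constants do not depend on $J$, $J'$ or the bounded set.
\end{lemma}

\begin{proof}
For large $N$ we have $|g|\le1$, $|\beta-\beta^*|\le1$ and $\tau\ge\tau^*/2$. The
first bound follows from (C1), Jensen's inequality and chi-square moments.

Given $u$, the $\cM_i$ are independent martingales. Over an interval of length $s$,
their increments have second and fourth moments at most
$Cs(e^{\eta_i}+e^{4\eta_i})$. By Doob's inequality, the largest increment of $\cM$
over that interval has fourth moment at most $C(N^2s^2+Ns)$. Put $s=T/J'$. Apply
this bound to each cell after the first, and to the intervals $(0,2^{-k}s]$. This
gives
\[
\E_h\m_{J'}^4\le C\sum_{1\le j<J'}\frac{s^2+s/N}{(js)^{1/2}}
+C\sum_{k\ge0}\frac{(2^{-k}s)^2+2^{-k}s/N}{(2^{-k}s)^{1/2}}\le C(s+1/N).\qedhere
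\]
\end{proof}

The next lemma bounds a maximal correlation, the quantity that governs two-block
Gibbs samplers (Liu, Wong and Kong, 1994). For Gaussian observations, bounds of this
type appear in Chen et al.\ (2022).

\begin{lemma}\label{sdpi}
Let $u$ have a density as in (F1). Given $u$, let $\xi$ have a smooth family of
densities that allows differentiation under the integral, with Fisher information
at most $\delta\nabla^2U(u)$. Then $\Var\E\{f(u)\mid\xi\}\le\delta\Var f(u)$ for
every square integrable $f$.
\end{lemma}

\begin{proof}
For bounded $\varphi$, put $\bar\varphi(u)=\E\{\varphi(\xi)\mid u\}$. The
Cram\'er--Rao inequality gives
$(v^\top\nabla\bar\varphi)^2\le\delta\Var(\varphi\mid u)\,v^\top\nabla^2Uv$ for all
$v$. By (F1), $\Var\bar\varphi\le\delta\,\E\Var(\varphi\mid u)\le\delta\Var\varphi$.
So $\varphi\mapsto\bar\varphi$ has norm at most $\sqrt\delta$ on centered functions.
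Its adjoint is $f\mapsto\E(f\mid\xi)$.
\end{proof}

\begin{lemma}[Shift invariance]\label{shift}
Fix $J$ and local parameters $\kappa,h$. Let $F$ be one of $1$, $\Upsilon^6$,
$\Upsilon^6\m_J^2$ and $|G|^2$. For $Y^\kappa$ drawn from $P_\kappa$, put
\[
\cZ_F^\kappa(h)=\frac{p_{\kappa+h}(Y^\kappa)}{p_\kappa(Y^\kappa)}\,
\E_{\kappa+h}\{F(\kappa+h,u,Y)\mid Y=Y^\kappa\}.
\]
There is a coupling of $Y^\kappa$ and $Y^0$, not depending on $h$ or $F$, under which
$\E|\cZ_F^\kappa(h)-\cZ_F^0(h)|\to0$. The Kullback--Leibler divergences among the
$p_h$ are bounded on bounded sets of $h$.
\end{lemma}

\begin{proof}
\emph{Step 1: the coupling.} In each block, obtain whichever of $u_r^\kappa,u_r^0$
has the larger variance by adding independent Gaussian noise to the other. Put
$e=u^\kappa-u^0$. Use the same independent standard exponentials $E_i$ on both
sides. With $H_i(t)=\Lambda_g(t\wedge c_i)e^{\eta_i}$, subject $i$ dies when $H_i$
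reaches $E_i$.

The ratio $H_i^\kappa(t)/H_i^0(t)$ is random only through $e$. If $R=0$ then $e=0$,
and otherwise $\Var(z_i^\top e)\le C\max_{r\ge1}M_r^{-1/2}=o(1/\log N)$. Hence, for
some $\delta_N\to0$, the $e$-measurable event
\[
\Omega=\Big\{\max_i\sup_{t>0}\big|\log\{H_i^\kappa(t)/H_i^0(t)\}\big|\le\delta_N\Big\}
\]
has probability tending to one. Also, uniformly in $i$ and $t$,
\begin{equation}\label{Hclose}
\E|H_i^\kappa(t)-H_i^0(t)|=o(1)\,c_i .
\end{equation}

\emph{Step 2: conditional expectations.} Suppose that $f^\kappa(u^\kappa,Y^\kappa)$
and $f^0(u^0,Y^0)$ are uniformly integrable and differ by $o_P(1)$. We claim that
\begin{equation}\label{condexp}
\E\big|\E(f^\kappa\mid Y^\kappa)-\E(f^0\mid Y^0)\big|\to0 .
\end{equation}
By truncation we may take both functions to be bounded. Given $Y^0$, the negative
log density of $u^0$ has Hessian $A(\tau^*)+\sum_i\mu_i(T)z_iz_i^\top$. Consider the
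extra observation $\xi$, consisting of $e$ and, on $\Omega$, also $Y^\kappa$. We
bound its Fisher information about $u^0$.

Each $e_r$ is either independent of $u_r^0$, or satisfies
$-e_r\mid u_r^0\sim\mathrm N\{\varrho u_r^0,\varrho(1-\varrho)I/\tau_r^*\}$ with
$\varrho=O(M_r^{-1/2})$. In the second case its information is
$\varrho\tau_r^*I/(1-\varrho)$. So $e$ has information $o(1)A(\tau^*)$.

Given $e$ and $Y^0$, the only new content of $Y^\kappa$ is further follow-up of
censored subjects. For such a subject, $E_i/\mu_i(T)-1$ is exponential with rate
$\mu_i(T)$. It is observed up to the threshold $\{H_i^\kappa(T)/H_i^0(T)-1\}_+$,
which is a function of $e$ and is at most $\exp(\delta_N)-1$ on $\Omega$. The
information of a censored exponential variable about its log rate equals the
probability of an event. So this follow-up has information at most
$\{\exp(\delta_N)-1\}\sum_i\mu_i(T)z_iz_i^\top$.

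Lemma~\ref{sdpi}, applied given $Y^0$, now shows that
$\E(f^0\mid Y^0,\xi)-\E(f^0\mid Y^0)\to0$ in $L^2$. The same holds with the two sides
exchanged. On $\Omega$, both enlarged $\sigma$-fields coincide with
$\sigma(e,Y^0,Y^\kappa)$. This proves \eqref{condexp}.

\emph{Step 3: likelihood ratios.} We divide a shift of the fixed effects between
the random effects and the hazards, as in partial noncentering (Papaspiliopoulos,
Roberts and Sk\"old, 2007). With $A^*=A(\tau^*)$, put
\[
v=(A^*)^{-1}Z^\top Wh_1,\qquad w=DWh_1,\qquad \rho_i(t)=w_i+N^{-1/2}h_2(t).
\]
Then $\tX\Gamma^{-1/2}h_1=w+Zv$ and $\sum_ic_iw_i^2+v^\top A^*v=|h_1|^2$. Since
$|z_i^\top v|\le\Sigma_{ii}^{1/2}|h_1|$, we get
\begin{equation}\label{rho}
\max_i\|\rho_i\|_\infty\le C,\qquad \sum_ic_i\|\rho_i\|_\infty^2\le C,\qquad
N^{-1/2}\sum_ic_i\|\rho_i\|_\infty\le C.
\end{equation}
Changing $(\kappa,u)$ to $(\kappa+h,u-v)$ adds $\rho_i$ to the log hazard of subject
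$i$. Let $\cL$ be the density of $P_{\kappa+h}$ at $(u-v,Y)$ divided by the density
of $P_\kappa$ at $(u,Y)$, and put $\widetilde F=F(\kappa+h,u-v,Y)$. Then
\[
\cZ_F^\kappa(h)=\E_\kappa(\cL\widetilde F\mid Y^\kappa).
\]
Expanding the Gaussian factor, with all statistics evaluated at $\kappa$, gives
\begin{align}
\log\cL={}&u^\top A^*v-\tfrac12v^\top A^*v
-\sum_r\big(\tfrac12h_{3r}G_r+\tfrac14h_{3r}^2\big)+o_P(1)\notag\\
&+\sum_i\int\rho_i\,d\cM_i-\sum_i\int(e^{\rho_i}-1-\rho_i)\,d\mu_i .\label{logL}
\end{align}
The divergence $-\E_\kappa\log\cL$ is bounded. Its Gaussian part is at most $C|h|^2$,
and its other part is bounded by \eqref{rho} and $\E\mu_i(T)\le Cc_i$. Replacing
$(\kappa,h)$ by $(\kappa+h,-h)$ bounds $\E_\kappa\cL\log\cL$. This proves the last
assertion of the lemma and shows that $\cL$ is uniformly integrable. So is
$\cL\widetilde F$, by Lemma~\ref{moments} and the identity
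$\E_\kappa\{\cL\widetilde F\,\I(\widetilde F>x)\}=\E_{\kappa+h}\{F\,\I(F>x)\}$.

\emph{Step 4: comparing the two sides.} Call a statistic stable if it is $O_P(1)$
and its values on the two sides of the coupling differ by $o_P(1)$. Corresponding
coordinates of $u^\kappa$ and $u^0$ have correlation tending to one, so
$u^\top A^*v$ and $G_r$ are stable. Given $(u^\kappa,u^0)$, the variables
$\cM_i^\kappa(t)-\cM_i^0(t)$ are independent and centered, with variance at most
$|H_i^\kappa(t)-H_i^0(t)|$. The same quantity bounds $|\mu_i^\kappa(t)-\mu_i^0(t)|$.
Each $\rho_i$ is constant on $J$ cells, so \eqref{Hclose} and \eqref{rho} show that
\eqref{logL} is stable.

At $(\kappa+h,u-v)$, the statistic $N^{-1/2}\cM(t)$ becomes
\[
N^{-1/2}\cM(t)-N^{-1/2}\sum_i\int_0^t(e^{\rho_i}-1)\,d\mu_i,
\]
which is stable for each $t$ by the same bounds. The statistic $G_r$ becomes
$G_r+h_{3r}+o_P(1)$. The shifted $\Upsilon$ is stable because
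$\max_i|z_i^\top v|\le C$ and $\max_i|z_i^\top e|=o_P(1)$. Hence \eqref{condexp}
proves the lemma for every $F$ except $\Upsilon^6\m_J^2$.

It also proves it for $\Upsilon^6\m_{J,J'}^2$, where $J'$ is a multiple of $J$ and
$\m_{J,J'}$ restricts the supremum in $\m_J$ to multiples of $T/J'$. Now
$0\le\m_J-\m_{J,J'}\le\m_{J'}$. Replacing $\m_J$ by $\m_{J,J'}$ therefore changes
$\cZ_F^\kappa(h)$ in $L^1$ by at most $2\E_{\kappa+h}(\Upsilon^6\m_J\m_{J'})$. Use
Lemma~\ref{moments}, and let $N\to\infty$ and then $J'\to\infty$.
\end{proof}

\begin{definition}[Randomly centered prior]
Let $\pi$ be the product density on local parameters with factors proportional to
$(1-x^2/B^2)_+^4$ for the coordinates of $(h_1,h_2)$, and to $(1-x^2/B'^2)_+^4$ for
those of $h_3$. Draw $\kappa\sim\pi$ and couple $Y^\kappa$ with $Y^0$ as above. Let
$\nu$ be the posterior of $(h,u)$ given $Y^0$ under the prior $\pi(\kappa+h)\,dh$.
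Let $\bar\nu$ be the posterior given $Y^\kappa$ under the prior $\pi$, with the
parameter recorded as its offset $h$ from $\kappa$.
\end{definition}

Thus $\nu$ is computed from data generated at the truth. In contrast, $\bar\nu$ is
an exact Bayes posterior for data generated from the prior.

\begin{lemma}\label{transfer}
Fix $J,B,B'$. The total variation distance between the $h$-marginals of $\nu$ and
$\bar\nu$ tends to zero in probability. So does $\nu(\varphi F)-\bar\nu(\varphi F)$,
where $F$ is as in Lemma~\ref{shift}, evaluated at the sampled parameter, and
$\varphi$ is $1$ or $|\nabla\log\pi(\kappa+h)|^2$.
\end{lemma}

\begin{proof}
We have
\[
\nu(\varphi F)=\frac{\int\varphi\,\pi(\kappa+h)\cZ_F^0(h)\,dh}
{\int\pi(\kappa+h)\cZ_1^0(h)\,dh},
\]
and the same formula holds for $\bar\nu$ with $\cZ^\kappa$. The function
$\varphi\pi$ is bounded with compact support, and $\E\cZ_F^\kappa(h)$ is bounded. By
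Lemma~\ref{shift} and dominated convergence,
$\E\int\varphi\,\pi(\kappa+h)|\cZ_F^\kappa-\cZ_F^0|\,dh\to0$. The denominators have
mean one. By Jensen's inequality and the divergence bound, their logarithms have
mean at least $-C$. So they are bounded away from zero in probability, and both
claims follow.
\end{proof}

From now on $Y=Y^0$. Let $n_j$ be the number of deaths in $I_j$.

\begin{lemma}\label{good}
Let $\Omega_L$ be the event that all of the following hold.
\begin{enumerate}[label=(\roman*)]
\item At least $N/L$ subjects have $t_i=T$, and every $n_j\ge1$.
\item $n(t)+1\ge Nt/L$ on $[0,T]$, and $\sum_it_i^{-7/8}\le LN$.
\item Some matrix $V$, with rows $V_i$, satisfies $V^\top\tX=\Gamma^{1/2}$,
$\tr(V^\top\Sigma V)\le L$ and $\sum_i|V_i|^4/(t_i^2\omega_i)\le L$.
\end{enumerate}
Then $\lim_{L\to\infty}\inf_J\liminf_NP_0(\Omega_L)=1$.
\end{lemma}

\begin{proof}
Write $\eta^*$ for the true linear predictor. By Markov's inequality, with
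probability as close to one as desired, half the members of $\cK$ have $|\eta_i^*|$
below a constant. Given $\eta^*$, these subjects are independent. Each survives to
$T$, or dies in a given cell, with probability bounded below. This gives (i).

Their lifetimes are dominated by independent exponentials with a common fixed rate.
By the representation of exponential order statistics as sums and the strong law,
the $k$th smallest lifetime is $O_P(1)k/N$ uniformly in $k\le N/(4K)$. This gives
the first part of (ii), which is trivial once $n(t)+1>N/(4K)$. The second part
follows from $\E t_i^{-7/8}\le c_i^{-7/8}+C$.

For (iii), put $\chi_i=t_i/\E(t_i\mid\eta^*)$ and $\chi=\diag(\chi_i)$. Given
$\eta^*$, the $\chi_i$ are independent with mean one. Their variance is at most one,
since a censored exponential variable has $\E t^2\le2(\E t)^2$. The matrix
$O=W^\top\chi\tX\Gamma^{-1/2}$ therefore satisfies
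\[
\E\|O-I\|_F^2\le\sum_i|W_i|^2|\Gamma^{-1/2}\tx_i|^2\le C/\lambda_{\min}(\Gamma)\to0.
\]
Take $V^\top=O^{-1}W^\top\chi$, so that $V^\top\tX=\Gamma^{1/2}$. The trace bound
follows from
\[
\E\tr(W^\top\chi\Sigma\chi W)\le\tr(W^\top\Sigma W)+K\textstyle\sum_i|W_i|^2\le C.
\]
Finally, $\E(t_i\mid\eta^*)\ge c_i/(1+Te^{\eta_i^*})$ and $t_i\le c_i$. When
$\|O^{-1}\|\le2$, this gives $|V_i|^2/t_i\le C\omega_i(1+e^{\eta_i^*})^2$. The last
bound follows by Markov's inequality.
\end{proof}

To compare $\Pi$ with $\nu$ we put them on one space. Let
$\cE_j(\eta)=\int_{I_j}S(t)\,dt$. Under $\Pi$, define $g$ from the variables in
\eqref{post} by
\[
e^{\gamma_j}=\sum_{i:\,y_i=1,\ t_i\in I_j}\epsilon_i,\qquad
g_j=\gamma_j-\log\cE_j(\eta).
\]
Let $\Pi^0$ and $\nu^0$ be the laws of $(\beta,u,g)$ under $\Pi$ and $\nu$ when
$\tau$ is fixed at $\tau^*$. For $\nu^0$, the coordinates $h_3$ are dropped from
$\pi$. The next lemma bounds total variation by a relative Fisher information, a
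device studied by Guillin et al.\ (2009).

\begin{lemma}[Removing the nonparametric baseline]\label{compare}
On $\Omega_L$,
\[
\|\Pi^0-\nu^0\|_{\TV}^2\le C_L\,\nu^0(\Upsilon^6\m_J^2)
+C_{L,J}\,\nu^0\Big[\Upsilon^6\Big\{|\nabla\log\pi(\kappa+h)|^2
+\frac1{\lambda_{\min}(\Gamma)}\Big\}\Big].
\]
Neither constant depends on $B$, and $C_L$ does not depend on $J$.
\end{lemma}

\begin{proof}
In the coordinates $(\beta,u,\gamma)$, the density of $\Pi^0$ is proportional to
\[
\pi_0(\beta)\phi_{\tau^*}(u)\PL(\eta)\textstyle\prod_j\exp(n_j\gamma_j-e^{\gamma_j}).
\]
The change from $g$ to $\gamma$ has unit Jacobian. Hence $f=d\nu^0/d\Pi^0$ satisfies
\[
f\propto\frac{e^{\Phi(\eta)}\pi(\kappa+h)}{\pi_0(\beta)},\qquad
\Phi(\eta)=\sum_{i:y_i=1}\log S(t_i)-\sum_jn_j\log\cE_j .
\]
A dot will denote the derivative in a direction $(\dot\beta,\dot u,\dot\gamma)$. Let
$\cQ$ be the Hessian form of the negative log density of $\Pi^0$ in that direction.
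Then
\[
\cQ\ge c|\dot\beta|^2+\dot u^\top A^*\dot u+\sum_{i:y_i=1}\Var_{t_i}(\dot\eta)
+\sum_je^{\gamma_j}\dot\gamma_j^2,
\]
where $\Var_t$ and $\E_t$ use the weights $e^{\eta_k}/S(t)$ on the risk set at $t$.
Applying (F1) to $\sqrt f$ gives
\begin{equation}\label{hell}
\|\Pi^0-\nu^0\|_\TV^2\le1-\{\Pi^0(\sqrt f)\}^2\le
\tfrac14\,\nu^0\Big\{\sup_{\text{directions}}(\dot f/f)^2/\cQ\Big\}.
\end{equation}
We bound the supremum on the support of $\nu^0$, where $|g|\le1$ and
$|\beta-\beta^*|\le1$. There, by Lemma~\ref{good}(i) and Cauchy--Schwarz,
\begin{equation}\label{Sbounds}
S(0)\le CN\Upsilon,\qquad
S(T)\ge(N/L)^2\Big/\sum_ie^{-\eta_i}\ge N/(C_L\Upsilon).
\end{equation}

\emph{Curvature.} Put $\bar\eta=\E_T\dot\eta$ and $r_i=\dot\eta_i-\bar\eta$. The risk
set at $T$ has weight at least $S(T)/S(0)$ in every earlier risk set. So
$\E_tr^2\le2\{S(0)/S(T)\}\Var_t(\dot\eta)$. Summing over deaths gives
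\[
\textstyle\sum_in(t_i)e^{\eta_i}r_i^2\le2S(0)^2\cQ/S(T).
\]
By (C1) and the two prior terms in $\cQ$, we also have $\max_ir_i^2\le C\cQ$. Hence
$\sum_ie^{\eta_i}r_i^2\le CS(0)\cQ$. Add these bounds and use Lemma~\ref{good}(ii):
\begin{equation}\label{curv}
\sum_it_ie^{\eta_i}r_i^2\le C_L\Upsilon^3\cQ .
\end{equation}

\emph{The term $\Phi$.} We have $\partial\Phi/\partial\eta_i=e^{\eta_i}\Delta(t_i)$,
where
\[
\Delta(t)=\int_0^t\frac{dn}{S}-\sum_jn_j\frac{|I_j\cap[0,t]|}{\cE_j}
=\int_0^t\frac{d\cM}{S}-\sum_j\cM(I_j)\frac{|I_j\cap[0,t]|}{\cE_j}.
\]
Here $\cM(I_j)$ is the increment over $I_j$. The second form follows from
$dn=d\cM+e^{g}S\,dt$. We claim that
\begin{equation}\label{Delta}
|\Delta(t)|\le5N^{1/2}\m_Jt^{1/8}/S(T).
\end{equation}
A cell to the left of $\underline t$ contributes
$\int_{I_j}(1/S-|I_j|/\cE_j)\,d\cM$. The function $1/S$ is monotone. By summation by
parts, the contribution is at most $2N^{1/2}\m_Jt^{1/8}$ times the oscillation of
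$1/S$ on $I_j$. These oscillations sum to at most $1/S(T)$. In the cell containing
$t$, the integral is at most $2N^{1/2}\m_Jt^{1/8}/S(T)$ in the same way. If $s$ is
the right endpoint of that cell, the remaining term is at most
$N^{1/2}\m_Js^{1/8}(t/s)/S(T)$. This proves \eqref{Delta}.

Adding a constant to $\eta$ leaves $\Phi$ unchanged, so
$\dot\Phi=\sum_ie^{\eta_i}\Delta(t_i)r_i$. H\"older's inequality and
Lemma~\ref{good}(ii) give $\sum_ie^{\eta_i}t_i^{-3/4}\le C_LN\Upsilon$. By
Cauchy--Schwarz and \eqref{Sbounds}--\eqref{Delta},
\begin{equation}\label{Phidot}
\dot\Phi^2\le\sum_i\frac{e^{\eta_i}\Delta(t_i)^2}{t_i}\sum_it_ie^{\eta_i}r_i^2
\le C_L\Upsilon^6\m_J^2\,\cQ .
\end{equation}

\emph{The priors.} The numbers $q_{ji}=e^{\eta_i}|I_j\cap[0,t_i]|/\cE_j$ sum to one
over $i$, and $\dot g_j+\bar\eta=\dot\gamma_j-\sum_iq_{ji}r_i$. We have
$q_{ji}\le t_ie^{\eta_i}/\cE_j$, $e^{\gamma_j}=e^{g_j}\cE_j$ and $\cE_j\ge TS(T)/J$.
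Jensen's inequality and \eqref{curv} give
\begin{equation}\label{gdot}
N(\dot g_j+\bar\eta)^2\le C_{L,J}\Upsilon^4\cQ .
\end{equation}
This bounds $\dot h_2$. Next, $\tX(-\bar\eta,\dot\beta)=r-Z\dot u$, so
$\Gamma^{1/2}(-\bar\eta,\dot\beta)=V^\top r-V^\top Z\dot u$. By
Lemma~\ref{good}(iii), $|V^\top Z\dot u|^2\le L\cQ$ and
\[
|V^\top r|^2\le\sum_i\frac{|V_i|^2}{t_ie^{\eta_i}}\sum_it_ie^{\eta_i}r_i^2
\le\Big(L\sum_i\omega_ie^{-2\eta_i}\Big)^{1/2}C_L\Upsilon^3\cQ\le C_L\Upsilon^4\cQ.
\]
Since $\Gamma_{11}\le TN$, \eqref{gdot} lets us replace $-\bar\eta$ by $\dot g_1$.
Thus $|\dot h|^2\le C_{L,J}\Upsilon^4\cQ$. Finally, $|\nabla\log\pi_0(\beta)|\le C$
and $|\dot\beta|^2\le|\dot h|^2/\lambda_{\min}(\Gamma)$. Insert these bounds and
\eqref{Phidot} into \eqref{hell}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Call a random quantity negligible if, for every $\varepsilon>0$, the probability
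that it exceeds $\varepsilon$ in absolute value has iterated upper limit zero as
$N\to\infty$, then $B\to\infty$, then $J\to\infty$, and then $B'\to\infty$.

\emph{Step 1: fixed $\tau$.} Apply Lemma~\ref{transfer} to the model with $\tau$
known. There the statistic $G$, computed at $\tau^*$, is still covered by
Lemma~\ref{shift}, with $\kappa_3=h_3=0$. The expectation of an exact posterior mean
is the prior expectation. So by Lemma~\ref{moments}, the variables
\[
\nu^0(\Upsilon^6\m_J^2),\qquad \nu^0(\Upsilon^6|\nabla\log\pi|^2),\qquad
\nu^0(\Upsilon^6+|G|^2)
\]
differ by $o_P(1)$ from nonnegative variables with means at most
$C(1/J+1/N)^{1/2}$, $C(P+J)/B^2$ and $C$, respectively. These constants do not
depend on $J$ or $B$. Lemmas~\ref{good} and~\ref{compare} show that
$\|\Pi^0-\nu^0\|_\TV$ is negligible. It does not depend on $B'$.

\emph{Step 2: unknown $\tau$.} This step is empty if $R=0$. Let $\pi_3$ be the
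$h_3$-marginal of $\pi$. Let $\Pi'$ be $\Pi$ with the prior on $\tau$ replaced by
$\pi_3(\kappa_3+h_3)\,dh_3$. The measures $\Pi'$ and $\nu$ are obtained from $\Pi^0$
and $\nu^0$ by taking the product with this prior and tilting by the same function
\[
\Psi=\phi_\tau(u)/\phi_{\tau^*}(u),\qquad |\log\Psi|\le C_{B'}(1+|G|).
\]
Here $G$ is computed at $\tau^*$.

In the coordinates $(\beta,u)$ for $\Pi^0$ and $(\beta,u,g)$ for $\nu^0$, each density
is $\phi_{\tau^*}(u)$ times a log-concave function. By (F2), the variable
$d_r=(\tau_r^*)^{1/2}|u_r|-M_r^{1/2}$ has Gaussian tails about its median under both.
Suppose that $\nu^0(|G|^2)\le L$ and $\|\Pi^0-\nu^0\|_\TV\le1/4$. Since
$|d_r|\le|G_r|$, both medians are at most $3\sqrt L$ in absolute value. Now
$G_r=2d_r+M_r^{-1/2}d_r^2$ and $M_r\to\infty$. So $\Psi^2$ and $\Psi^{-1}$ have means
at most $C_{L,B'}$ under both measures. By Cauchy--Schwarz,
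\[
\|\Pi'-\nu\|_\TV\le C_{L,B'}\|\Pi^0-\nu^0\|_\TV^{1/2},\qquad
\Pi'(\mathcal A)\le C_{L,B'}\Pi^0(\mathcal A)^{1/2}
\]
for every event $\mathcal A$ not involving $\tau$. By Step 1, $\|\Pi'-\nu\|_\TV$ is
negligible.

The gamma prior density is asymptotically constant on the support of the new prior.
Therefore
\[
\|\Pi'-\Pi\|_\TV\le\int\Big|\frac{\pi_3(\kappa_3+h_3)}{\pi_3(\kappa_3)}-1\Big|\,d\Pi+o(1).
\]
The data are independent of $\kappa_3\sim\pi_3$. Averaged over $\kappa_3$, the
integral is at most $\int\min(2,C|h_3|/B')\,d\Pi$, which is negligible by (C4). We
conclude that
\begin{equation}\label{main}
\|\Pi-\nu\|_\TV\ \text{ is negligible},
\end{equation}
where both measures are laws of $(\beta,\tau,u,g)$.

\emph{Step 3: coefficients.} For $\psi$ of the first form, $\psi-\psi^*=\ell(h)$ for a
nonrandom nonzero linear map $\ell$. The variable $\bar\nu\{\ell(h)\le0\}$ is a
continuous posterior distribution function evaluated at a parameter drawn from the
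prior. It is therefore exactly uniform (Monahan and Boos, 1992). By
Lemma~\ref{transfer} and \eqref{main}, it differs negligibly from
$\Pi(\psi\le\psi^*\mid Y)$. The latter does not depend on $B,J,B'$, which proves (a)
for this form.

For (b), the support of $\pi$ lies in the stated neighborhood for large $N$. The
infimum is at most the average over $\kappa\sim\pi$, and that average is at most
$\E\sup_d\bar\nu\{|\ell(h)-d|\le r_N\}$. This functional is $1$-Lipschitz in total
variation. Lemma~\ref{transfer} and \eqref{main} give (b).

\emph{Step 4: the cumulative hazard.} Work on $\Omega_L$. Given $\eta$, under $\Pi$
or $\Pi^0$, the difference $\Lambda(t)-\Lambda_g(t)$ is a linear combination of the
$\epsilon_i$ with mean $\Delta(t)$. In a cell to the left of $\underline t$, its
coefficients are bounded by the oscillation of $1/S$. In the cell containing $t$,
they are bounded by $1/S(T)$. Its variance is therefore at most
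$2\max_jn_j/S(T)^2$. Moreover, $\E\sum_j(n_j/N)^2\le C(1/J+1/N)$.

Combine these bounds with \eqref{Sbounds}, \eqref{Delta} and Step 1. For each
$\varepsilon>0$, the $\Pi^0$-probability of
$N^{1/2}|\Lambda(t)-\Lambda_g(t)|>\varepsilon$ is negligible. By Step 2, so is its
$\Pi$-probability. On the support of $\nu$,
\[
\log\Lambda_g(t)=\log t+g_1+\frac1{tN^{1/2}}\int_0^th_2(s)\,ds+O_B(N^{-1}).
\]
Hence there is a nonrandom nonzero linear $\ell$ such that
$\Pi\{N^{1/2}|\psi-\psi^*-\ell(h)|>\varepsilon\}$ is negligible.

It remains to show that little mass lies near $\psi^*$. Given $(\beta,u)$, the law of
$\Lambda(t)$ is log-concave with variance at least $n(t)/S(0)^2$. A log-concave
density is bounded by the reciprocal of its standard deviation, so this density is
at most $C_{L,t}\Upsilon N^{1/2}$ when $|\beta-\beta^*|\le1$. The conditional
probability of $N^{1/2}|\psi-\psi^*|\le\varepsilon$ is then at most
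$C_{L,t}\Upsilon\varepsilon$. By Lemmas~\ref{moments} and~\ref{transfer} and
\eqref{main}, $\Upsilon$ is tight under $\Pi$, and $\Pi(|\beta-\beta^*|>1\mid Y)\to0$,
both in probability. Letting $\varepsilon\to0$, we see that
$\Pi(\psi\le\psi^*\mid Y)-\Pi\{\ell(h)\le0\mid Y\}$ is negligible. The argument of
Step 3 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Restricting to $\cK$ gives $\lambda_{\min}(\Gamma)\ge cN$. Each $Z_rZ_r^\top$,
$r\ge1$, has bounded operator norm and squared Frobenius norm at least $N/K$. So
$cN\le M_r\le N$, and only the contraction needs proof. Put
$\sigma_r=\tau_r^{-1/2}\in(0,\tau_0^{-1/2}]$ and $\vartheta=(\beta,\sigma)$. The prior
density of $\vartheta$ is bounded, and is bounded below near $\vartheta^*$. We use the
testing method (Ghosal and van der Vaart, 2007) in an auxiliary model whose
likelihood is exactly the integrated partial likelihood.

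\emph{Step 1: the auxiliary model.} Let $\bar S(t)=\E_0S(t)$, which is at least $cN$.
Under $Q_\vartheta$, draw $u\sim\phi_\tau$, and give each subject at risk the
intensity $e^{\eta_i}\bar S(t)/S(t)$. The density of $Y$ is
\[
q_\vartheta(Y)=\int\PL(\eta)\phi_\tau(u)\,du\ \prod_{i:y_i=1}\bar S(t_i)\
\exp\Big\{-\int_0^{\max_it_i}\bar S(t)\,dt\Big\}.
\]
So $\Pi(d\vartheta\mid Y)\propto q_\vartheta(Y)\pi_0(d\vartheta)$.

Let $|\vartheta-\vartheta^*|\le N^{-1/2}$, and consider the complete-data
Kullback--Leibler divergence from $P_0$ to $Q_\vartheta$. The Gaussian part is
bounded because $M_r\le N$. The identity of each subject who dies contributes at most
$C|\beta-\beta^*|^2$. The total death rate contributes at most
\[
\E_0\int_0^T\{S\log(S/\bar S)-S+\bar S\}\,dt\le\int_0^T\frac{\Var_0S(t)}{\bar S(t)}\,dt\le C.
\]
Here $\Var_0S(t)\le CN$ by conditional independence, (F1) for the Gaussian law, and
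$\|\Sigma\|_{\mathrm{op}}\le K$. Jensen's inequality, as in Lemma~\ref{transfer},
yields
\begin{equation}\label{evidence}
\Big\{N^{(P+R)/2}\int(q_\vartheta/p_0)\,\pi_0(d\vartheta)\Big\}^{-1}=O_P(1).
\end{equation}

Under both $P_0$ and $Q_\vartheta$, the members of $\cK$ die when a common increasing
clock reaches $T_i^\circ=E_ie^{-\eta_i}$. The clock is $t$ under $P_0$ and
$\int_0^t\bar S/S$ under $Q_\vartheta$. Any count of events of the form
$\{T_i^\circ\in\text{a fixed interval}\}$ deviates from its mean by more than $Nx$
with probability at most $Ce^{-cNx^2}$. This follows from Hoeffding's inequality
given $u$, and (F2) applied to the conditional mean.

\emph{Step 2: large $\beta$.} By (C1) and (C5), there is $c_1>0$ such that, for every
$a$, at least $2c_1N$ members of $\cK$ have $|\tx_i^\top a|\ge c_1|a|$. Choose
$\varepsilon>0$ so that each member of $\cK$ dies under $P_0$ with probability in
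$[2\varepsilon,1-2\varepsilon]$. Reject if some half-space of covariates contains at
least $c_1N$ members of $\cK$ and their death fraction lies outside
$[\varepsilon,1-\varepsilon]$. There are polynomially many such subsets, so this test
rejects under $P_0$ with probability $o(1)$.

Under $Q_\vartheta$, let $H$ be the final value of the clock. A member of $\cK$ dies
exactly when $\log E_i-z_i^\top u\le\log H+x_i^\top\beta$. With probability at least
$1-Ce^{-cN}$, fewer than $\varepsilon c_1N$ of the left sides exceed a suitable
constant in absolute value. Take $a=(\log H,\beta)$. The test then rejects whenever
$|\beta|>C_1$, for a large constant $C_1>|\beta^*|$. From now on let
$|\beta|\le C_1$.

\emph{Step 3: rank statistics.} Split $\cK$ into $\cK_0$ and $\cK_1$, where $\cK_0$ has
a small fixed fraction of $N$ members. Rows of $Z_rZ_r^\top$ have bounded Euclidean
norm, so (C5) holds on $\cK_1$ with $2K$ in place of $K$. Fix a small $p>0$ and let
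$k=\lceil p|\cK_0|\rceil$. Let $\widehat s$ be the $k$th smallest $T_i^\circ$ in
$\cK_0$, and put $\xi_i=\I(T_i^\circ\le\widehat s)$ for $i\in\cK_1$. The vector $\xi$
is observed if at least $k$ members of $\cK_0$ die. We reject otherwise, which has
$P_0$-probability $o(1)$ for small $p$.

Let $s_\vartheta$ solve $\sum_{i\in\cK_0}\Pb_\vartheta(T_i^\circ\le s)=k$, and put
$\bar\xi_i=1-\exp(-s_\vartheta e^{\eta_i})$ for $i\in\cK_1$. Let $m(\vartheta)$ be the
mean of $\bar\xi$, and let $\Xi(\vartheta)$ be its covariance matrix with the diagonal
set to zero. With $\Sigma_\tau=ZA(\tau)^{-1}Z^\top$, we have
\begin{equation}\label{small}
\log m_i=\log s_\vartheta+x_i^\top\beta+\tfrac12\Sigma_{\tau,ii}+e_i,\qquad
\frac{\Xi_{ij}}{m_im_j}=e^{\Sigma_{\tau,ij}}-1+\Sigma_{\tau,ij}\,e_{ij}\quad(i\ne j),
\end{equation}
where $e_i$, $e_{ij}$ and their gradients in $\vartheta$ are bounded by $Cp$, with $C$
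free of $p$.

To verify this, put $f(x)=1-\exp(-se^x)$. The function $f(x)/s-e^x$ and its first
three derivatives in $(x,\log s)$ are bounded by $Cse^{C|x|}$. Derivatives of
Gaussian expectations with respect to means and covariances are expectations of
derivatives. This gives the first expansion at any small $s$, with remainder $O(s)$
in $C^1$. It follows that $s_\vartheta\asymp p$, and that $\log s_\vartheta$ is
Lipschitz with a constant free of $p$. The second expansion follows in the same way
from
\[
\Cov\{f(\eta_i),f(\eta_j)\}=\Sigma_{\tau,ij}\int_0^1\E^{(\theta)}\{f'(\eta_i)f'(\eta_j)\}\,d\theta,
\]
where $\E^{(\theta)}$ multiplies the covariance of $\eta_i$ and $\eta_j$ by $\theta$.

Let $\delta=|\vartheta-\vartheta^*|$, and let $\mathrm d$ denote the change from
$\vartheta^*$ to $\vartheta$. By \eqref{small} and (C5),
\[
\big\|\mathrm d\{\Xi_{ij}/(m_im_j)\}\big\|_F\ge\sqrt N(c|\mathrm d\sigma|-Cp\delta),\quad
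|\mathrm d\log m|\ge\sqrt N(c|\mathrm d\beta|-C|\mathrm d\sigma|-Cp\delta).
\]
Fix $p$ small enough that the two left sides sum to at least $c\sqrt N\delta$.
Constants may now depend on $p$. The $m_i$ are bounded below and the rows of $\Xi$
have bounded norm, so
\begin{equation}\label{sep}
|\mathrm dm|^2+\|\mathrm d\Xi\|_F^2\ge cN\delta^2 .
\end{equation}
In the other direction, $m/\sqrt N$ is Lipschitz in $\vartheta$, and $\Xi$ is Lipschitz
in operator norm. For the latter, use the same standardized random effects at
$\vartheta$ and $\vartheta'$. Then (F1) gives $\Var(v^\top\bar\xi)\le C|v|^2$ and
$\Var\{v^\top(\bar\xi-\bar\xi')\}\le C|\vartheta-\vartheta'|^2|v|^2$.

\emph{Step 4: tests.} For the alternative $\vartheta$, put $m^*=m(\vartheta^*)$ and
\[
F(\xi)=\delta^{-1}\big\{C_2\,\mathrm dm^\top(\xi-m^*)
+(\xi-m^*)^\top\mathrm d\Xi\,(\xi-m^*)\big\},
\]
where the constant $C_2$ exceeds $1+\|\mathrm d\Xi\|_{\mathrm{op}}$ for all
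$\vartheta$. By \eqref{sep}, the mean of $F(\bar\xi)$ is larger at $\vartheta$ than at
$\vartheta^*$ by at least $cN\delta$. This mean is $CN$-Lipschitz in the generating
parameter. At any generating parameter $\vartheta'$ with $|\beta'|\le C_1$,
\begin{equation}\label{conc}
\Pb\{|F(\xi)-\E F(\bar\xi)|>Nx\}\le Ce^{-cNx^2},\qquad 0\le x\le1 .
\end{equation}
Indeed, $F$ is a difference of convex $C\sqrt N$-Lipschitz functions on the unit cube.
Given $(u,\widehat s)$, the $\xi_i$ are independent, so (F3) applies. The diagonal of
$\mathrm d\Xi$ vanishes, so the conditional mean is $F$ evaluated at
$\{1-\exp(-\widehat se^{\eta_i})\}_i$. This is within
$CN|\log(\widehat s/s_{\vartheta'})|$ of $F(\bar\xi)$. The concentration of counts
from Step 1 gives $\Pb\{|\log(\widehat s/s_{\vartheta'})|>x\}\le Ce^{-cNx^2}$. Finally,
(F2) applies to $F(\bar\xi)$. This proves \eqref{conc}.

Thresholding $F(\xi)$ thus tests $P_0$ against all $Q_{\vartheta'}$ with
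$|\vartheta'-\vartheta|\le c\delta$ and $|\beta'|\le C_1$, with both errors at most
$Ce^{-cN\delta^2}$. Cover each dyadic shell of $\{\delta>BN^{-1/2}\}$ by a bounded
number of such balls, and let $\varphi$ be the maximum of all the tests above. Then
$\E_0\varphi\le Ce^{-cB^2}+o(1)$, and
\[
\E_0\Big\{(1-\varphi)\int_{\delta>BN^{-1/2}}\frac{q_\vartheta}{p_0}\,\pi_0(d\vartheta)\Big\}
\le Ce^{-cN}+CN^{-(P+R)/2}e^{-cB^2}.
\]
Together with \eqref{evidence}, this proves contraction at rate $N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $\zeta=\sqrt N\beta+u$, and let $u^*$ be the realized random effect. In both
examples the posterior of $(\zeta,u)$ is log-concave, and the prior on $\beta$ is
asymptotically flat in these coordinates. Pointwise convergence of concave log
densities to an integrable limit implies convergence in total variation. We use the
usual quadratic expansion of the two-sample log partial likelihood (Andersen and
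Gill, 1982), conditionally on $u^*$.

(a) Here $\|\Sigma\|_{\mathrm{op}}\le2$, and the conditions are immediate. We have
$\eta_1=u$, and $\eta_i=x_i\zeta/\sqrt N$ for $i\ge2$. Subjects $i\ge2$ contribute a
Gaussian kernel in $\zeta$ with precision $1-e^{-1}$. Let $S^-$ be their risk sum. Then
$\sum1/S^-(t_i)\to t_1$, where the sum is over their deaths up to $t_1$. Up to a
constant, including subject $1$ therefore multiplies the partial likelihood by
$\exp\{y_1u-t_1e^u+o_P(1)\}$. In the limit, $\zeta$ is normal and independent of $u$,
and $u$ has density proportional to $\exp(-u^2/2+y_1u-t_1e^u)$. This is not normal,
since $t_1>0$. By Cram\'er's decomposition theorem, $\sqrt N\beta=\zeta-u$ is not
normal either.

(b) Here $\eta_i=u+x_i\zeta/\sqrt N$, so the partial likelihood depends only on $\zeta$.
Its limit is a Gaussian kernel with precision $\iota=1-\exp(-e^{u^*})$ and center
$\widehat\zeta=u^*+\iota^{-1/2}\varepsilon$, where $\varepsilon$ is standard normal and
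independent of $u^*$. The limiting posterior of $\sqrt N\beta$ is
$\mathrm N(\widehat\zeta,1+1/\iota)$. Uniformity would require
$\widehat\zeta/(1+1/\iota)^{1/2}$ to be standard normal. Its mean is
$\E[u^*\{\iota/(1+\iota)\}^{1/2}]$, which is positive because $\iota$ is strictly
increasing in $u^*$.
\end{proof}

\end{document}
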